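\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\capa}{\mathsf{cap}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\sep}{\mathsf{sep}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{The Cycle Capacity of Composite DNA Synthesis at Large Sequencing Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Photolithographic synthesis can store up to $H(\rho)$ bits per cycle in an oligo that grows in a fraction $\rho$ of the cycles. Approaching this limit requires a large alphabet, and mixtures of bases, known as composite letters, have been proposed to provide one. Since a mixture is observed only through samples, we ask how close to the limit one can get with $K$ reads per oligo. We assume long oligos and independent reads, which are attributed to their oligo and contain no insertions or deletions. For four bases and fixed $\rho$, we prove that the smallest loss over all mixtures, supersequences and codes is $\exp(-(\gamma+o(1))K^{3/5})$ as $K\to\infty$. The constant $\gamma$ is determined by the packing density of the convex body $\|x\|^2+|\tau|\le1$, whose last coordinate is synthesis time. At $\rho=\frac12$ we obtain $0.97<\gamma<1.05$. When each letter mixes at most two bases, the power is $\frac13$ and we find the constant in closed form. The order in which the machine supplies the letters affects the constant. Finally, we give an efficient dithered encoder for $\rho=\frac12$ and analyze the synthesis cost.
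\end{abstract}

\section{Introduction}
A DNA storage system writes its data into many oligonucleotides (oligos), and each oligo is produced in a large number of copies. The data is recovered by sequencing some of these copies. The number of reads obtained per oligo is called the \emph{sequencing depth}.

In photolithographic synthesis all the oligos are written together. The machine supplies one reagent in every cycle, following a fixed supersequence, and a mask selects the oligos that receive it. Suppose that oligos of length $L=\rho C$ are written in $C$ cycles over an alphabet of size $q$. The best supersequence is then the alternating sequence $A_q=(12\cdots q12\cdots q\cdots)$ \cite{HR}, and the resulting number of bits per cycle, $\capa(q,\rho)$, is known exactly \cite{Lenz20,Lenz21}. Zrihan, Yaakobi and Yakhini \cite{ZYY} showed that $\capa(q,\rho)$ increases with $q$ to the binary entropy $H(\rho)$. They pointed to composite alphabets \cite{Anavy,Choi}, whose letters are mixtures of bases, as a way to obtain large values of $q$.

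In that analysis the $q$ symbols are read without error. A mixture, however, can only be estimated from the reads, and the estimate becomes less decisive as more mixtures are put to use. Our main objective is to find how much of the limit $H(\rho)$ remains at sequencing depth $K$.

Earlier work treats the two sides of this question separately. Kobovich, Yaakobi and Weinberger \cite{KYW} choose mixtures that maximize the information per letter at a given depth, and Cohen and Yaakobi \cite{CY} choose mixtures that maximize the decoding probability. No supersequence is involved in these problems. The extensions of the cycle model to shortmers \cite{ALY} and to several reagents per cycle \cite{MGY} count strings that are read exactly. The effect of the number of copies on the writing rate was studied in \cite{Jain} for a different, enzymatic, process. To our knowledge, the capacity per cycle of composite letters has not been analyzed.

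We work with independent reads, free of insertions and deletions, and let $C\to\infty$ before $K\to\infty$. For mixtures of four bases and fixed $\rho$, we show that the capacity satisfies
\[
H(\rho)-\capa_K(\rho)=\exp\big(-(\gamma+o(1))K^{3/5}\big).
\]
The power $\frac35$ has a simple explanation. An alphabet of size $q$ loses $e^{-\Theta(q)}$ even without noise, while $q$ well spread mixtures of four bases are confused with probability $e^{-\Theta(Kq^{-2/3})}$. These balance at $q\approx K^{3/5}$. This reasoning, which is based on a sphere packing of mixtures, does not give the right constant. Two similar mixtures may both be used if the machine supplies them far apart in time. We prove that the optimal design is a packing in one more dimension, and that its exponent is at least $36\%$ larger than any exponent that can be guaranteed without regard to the order of the letters.

Section~\ref{sec:prelim} defines the model and the problems. Section~\ref{sec:fixed} bounds the capacity of a given supersequence and presents an encoder. Section~\ref{sec:opt} optimizes the supersequence and contains the main result, Theorem~\ref{th:main}. Section~\ref{sec:cost} treats the cost, and Section~\ref{sec:disc} discusses what remains open.

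\section{Preliminaries and Problem Formulation}\label{sec:prelim}
\subsection{Photolithographic Synthesis with Composite Letters}
Let $\Sigma_b$ be the set of bases, with $b=4$ for DNA. A \emph{letter} is a probability vector $p$ on $\Sigma_b$. The $K$ reads of a position that holds $p$ form a \emph{column} $y\in\Sigma_b^K$, with distribution $W_p(y)\triangleq\prod_{j=1}^Kp(y_j)$. This is the multinomial channel of \cite{KYW}.

The available letters form a \emph{palette} $\cP$ of dimension $d\ge1$. By this we mean a nonempty finite union of $d$-dimensional compact convex sets of letters, each set involving only $d+1$ bases. The set $S\triangleq\{\sqrt p:p\in\cP\}$, with entrywise square roots, lies on the unit sphere of $\R^b$. Denote its $d$-dimensional volume by $V$. Our two main examples are the following.
\begin{itemize}
\item All mixtures of four bases. Here $d=3$ and $V=\pi^2/8$.
\item All mixtures of at most two of the four bases. Here $d=1$, and $S$ consists of six quarter circles, so $V=3\pi$.
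\end{itemize}
Independent substitution errors with an invertible transition matrix are covered as well, by taking $\cP$ to be the image of the full simplex under that matrix.

Let $s\in\cP^C$ be the supersequence. An oligo is specified by a word $X\in\{0,1\}^C$ of weight $L$, whose ones mark the cycles $T_1<\dots<T_L$ in which the oligo is \emph{exposed}. The reader obtains $Y=(Y_1,\dots,Y_L)$, where, given $X$, the columns $Y_i\sim W_{s_{T_i}}$ are independent. The reader knows $s$ but not the cycles $T_i$.

Let $I_K(s,L)$ be the maximum of $I(X;Y)$, in bits, over all distributions on words of weight $L$. As in \cite{ZYY}, the number of oligos is unlimited and their barcodes are not accounted for. By the channel coding theorem, $I_K(s,L)$ is then the number of bits that can be stored reliably per oligo. For $0<\rho<1$ define
\[
\capa_K(\rho)\triangleq\limsup_{C\to\infty}\ \sup_{s\in\cP^C}\frac{I_K(s,\lfloor\rho C\rfloor)}{C}.
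\]
For an ordered alphabet $\Gamma=(p_1,\dots,p_q)$, let $A_\Gamma$ be the alternating sequence $(p_1\cdots p_qp_1\cdots p_q\cdots)$. We write $\capa_K(\Gamma,\rho)$ for the same quantity when $s$ is restricted to the prefix $A_\Gamma[C]$. Both capacities are at most $H(\rho)$.

\textbf{Problem 1.} Determine how fast $H(\rho)-\capa_K(\rho)$ decays with $K$, and design supersequences that attain this decay.

\subsection{Distinguishing Two Letters}
For two letters $p,p'$ let $\delta\triangleq\|\sqrt p-\sqrt{p'}\|$ and
\[
D(p,p')\triangleq-\ln\sum_y\min\{W_p(y),W_{p'}(y)\}\in[0,\infty].
\]
The use of $\delta$ to count distinguishable distributions is classical (see e.g.\ \cite{Wootters}). So are the following estimates, which we prove for completeness.

\begin{lemma}\label{lem:D}
It holds that
\begin{align}
&\textstyle\sum_y\sqrt{W_p(y)W_{p'}(y)}\le\big(2e^{-D(p,p')}\big)^{1/2},\label{eq:bhat}\\
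&D(p,p')\ge K\delta^2/2,\label{eq:Dlow}\\
&D(p,p')\le2K\delta^2+\ln2\quad\text{if }\delta\le1.\label{eq:Dcrude}
\end{align}
If $\delta\le1$, the letters have the same support, and their nonzero entries are at least $\eta>0$, then
\begin{equation}\label{eq:Dfine}
D(p,p')\le K\delta^2/2+O_\eta\big(K\delta^3+\sqrt K\delta\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $B=\sum_\sigma\sqrt{p(\sigma)p'(\sigma)}=1-\delta^2/2$ and $\omega=e^{-D(p,p')}$. The sum in (\ref{eq:bhat}) equals $B^K$, and it is at least $\omega$. The Cauchy--Schwarz inequality, applied to the minimum and the maximum of $W_p$ and $W_{p'}$, gives $B^{2K}\le\omega(2-\omega)\le2\omega$. This yields (\ref{eq:bhat})--(\ref{eq:Dcrude}).

For (\ref{eq:Dfine}), let $g=\sqrt{pp'}/B$ and $z=\ln(p/p')$ on the common support, so that $|z|\le2\delta/\sqrt\eta$. Then $\omega=B^K\,\mathbb E\,e^{-|Z|/2}$, where $Z$ is a sum of $K$ independent copies of $z$ under $g$. Since $\mathbb E_g\sinh(z/2)=0$, we have $\mathbb E_gz=O_\eta(\delta^3)$. Hence $\mathbb E|Z|=O_\eta(K\delta^3+\sqrt K\delta)$. By Jensen's inequality $D(p,p')\le-K\ln B+\mathbb E|Z|/2$, and (\ref{eq:Dfine}) follows.
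\end{proof}

\subsection{The Synthesis Cost}
In \cite{ZYY} a cycle costs $\alpha$ and a synthesized symbol costs $\beta$. With the capacity defined above, their expression for the cost of storing $N$ bits in $C$ cycles becomes
\[
\cost_K^*(N,C,\rho)\triangleq\alpha C+\beta N\frac{\rho}{\capa_K(\rho)}.
\]
For error-free alphabets of unbounded size they found the infimum to be $\alpha C$.

\textbf{Problem 2.} Find $\inf_\rho\cost_K^*(N,C,\rho)$ for fixed $N,C,K$.

\section{The Capacity of a Given Supersequence}\label{sec:fixed}
Let $\lambda\triangleq-\ln(1-\rho)$. We define the \emph{separation} of two distinct cycles $t,u$ of a supersequence $s$ to be
\[
\sep(t,u)\triangleq\lambda|t-u|+D(s_t,s_u).
\]
In this section we bound the loss from $H(\rho)$, in both directions, in terms of the separations.

\subsection{Close Pairs Cause a Loss}
A code may either use two confusable patterns or avoid one of them. The next lemma shows that both choices have a price.

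\begin{lemma}\label{lem:conv}
Assume that $s\in\cP^C$ has $J$ pairs of cycles $t<u$ with $\sep(t,u)\le E$, whose intervals $[t,u]$ are disjoint. Then
\[
I_K(s,\lfloor\rho C\rfloor)\le CH(\rho)-\tfrac15J\rho e^{-E}+O_\rho(1).
\]
\end{lemma}
\begin{proof}
Partition the cycles into blocks, namely the $J$ intervals and singletons. Let $X^{(j)}$ be the part of $X$ in block $j$, let $P_j$ be its distribution, and let $Y^{(j)}$ be the list of columns that it produces. The blocks are independent channels and $Y$ is the concatenation of their outputs. Hence $I(X;Y)\le\sum_jI(X^{(j)};Y^{(j)})$.

Let $Q_j$ be the i.i.d.\ Bernoulli$(\rho)$ distribution on block $j$. With $\Ent$ denoting Shannon entropy, we have
\begin{align*}
I(X^{(j)};Y^{(j)})&=\mathbb E\big[-\log_2Q_j(X^{(j)})\big]-\ell_j,\\
\ell_j&\triangleq\KL(P_j\|Q_j)+\Ent(X^{(j)}|Y^{(j)})\ge0.
\end{align*}
Since $X$ has weight $\lfloor\rho C\rfloor$, the expectations sum to $CH(\rho)+O_\rho(1)$. It remains to show that $\ell_j\ge\rho e^{-E}/5$ for each interval $[t,u]$.

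Let $x$ and $x'$ be the patterns on this interval that expose only $t$ and only $u$, respectively. Both have probability $\theta=\rho e^{-\lambda(u-t)}$ under $Q_j$. Write the divergence as $\frac1{\ln2}\sum Q_jf(P_j/Q_j)$, where $f(v)=v\ln v-v+1\ge0$. If $P_j(x)$ or $P_j(x')$ is below $\theta/2$, the divergence is at least $\theta f(\frac12)/\ln2\ge\theta/5$.

Otherwise, we condition also on whether $X^{(j)}\in\{x,x'\}$ and use $H(v)\ge2\min\{v,1-v\}$. This bounds $\Ent(X^{(j)}|Y^{(j)})$ from below by
\[
2\sum_y\min\{P_j(x)W_{s_t}(y),P_j(x')W_{s_u}(y)\}\ge\theta e^{-D(s_t,s_u)}.
\]
In both cases $\ell_j\ge\rho e^{-\sep(t,u)}/5$.
\end{proof}

\subsection{A Look-Ahead Decoder}
In the other direction, we decide whether a cycle was exposed by looking at the next $m$ columns. As in the error-event analysis of sequence detection \cite{Forney}, we distinguish between wrong paths that rejoin the true path and wrong paths that do not. Given $E>0$ and an integer $m\ge1$, let
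\begin{equation}\label{eq:eps}
w\triangleq m+\lceil E/\lambda\rceil,\qquad\varepsilon\triangleq3w^{2m}e^{-Em/(m+2)}.
\end{equation}

\begin{lemma}\label{lem:dec}
Let $s$ be an infinite supersequence in which all separations are at least $E$. Expose the cycles independently with probability $\rho$. There is a function of $(Y_1,\dots,Y_m)$ such that, with probability at least $1-\varepsilon$, its value is $X_1$ and $T_m\le w$.
\end{lemma}
\begin{proof}
If $T_m>w$, then some $w-m+1$ of the first $w$ cycles are not exposed. This has probability at most $\binom w{m-1}e^{-\lambda(w-m+1)}\le w^me^{-E}$.

A \emph{path} is a tuple $\mathbf t$ with $1\le t_1<\dots<t_m\le w$. Its prior probability is $\pi(\mathbf t)=\rho^me^{-\lambda(t_m-m)}$, and its likelihood is $W_{\mathbf t}(\mathbf y)=\prod_iW_{s_{t_i}}(y_i)$, where $y_1,\dots,y_m$ are the columns. Since $t_i-i$ is nondecreasing in $i$,
\begin{equation}\label{eq:prior}
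\pi(\mathbf t)\le e^{-\lambda(t_i-i)}\quad\text{for all }i.
\end{equation}
The decoder finds a path $\mathbf u$ that maximizes $\pi(\mathbf u)W_{\mathbf u}(\mathbf y)$, and outputs $1$ if and only if $u_1=1$. Fix paths $\mathbf t,\mathbf u$ with $t_1\ne u_1$. Let $P$ be the probability that $\mathbf t$ is the true path and $\mathbf u$ is chosen.

\emph{Case 1: $t_j=u_j$ for some $j$.} The path $(t_1,\dots,t_j,u_{j+1},\dots,u_m)$ has the same prior as $\mathbf u$. The maximum is almost surely positive, so the choice of $\mathbf u$ implies
\[
\prod_{i\le j}W_{s_{u_i}}(y_i)\ge\prod_{i\le j}W_{s_{t_i}}(y_i).
\]
Given $\mathbf t$, the probability of this event is at most the sum, over $y_1,\dots,y_j$, of the minimum of the two products. Moving the sum over $y_2,\dots,y_j$ inside the minimum gives $P\le\pi(\mathbf t)e^{-D(s_{t_1},s_{u_1})}$. Moreover,
\[
t_j-j=u_j-j\ge\max\{t_1,u_1\}-1\ge|t_1-u_1|.
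\]
By (\ref{eq:prior}) we get $P\le e^{-\sep(t_1,u_1)}\le e^{-E}$.

\emph{Case 2: $t_i\ne u_i$ for all $i$.} Let $k=\max_i|t_i-u_i|$. We have
\[
P\le\sum_{\mathbf y}\min\{\pi(\mathbf t)W_{\mathbf t}(\mathbf y),\pi(\mathbf u)W_{\mathbf u}(\mathbf y)\},
\]
and we bound this sum in two ways. First, it is at most $\min\{\pi(\mathbf t),\pi(\mathbf u)\}\le e^{-\lambda k}$, by (\ref{eq:prior}) and $t_i,u_i\ge i$. Second, $D(s_{t_i},s_{u_i})\ge E-\lambda k$ for all $i$, so by (\ref{eq:bhat}) it is at most
\[
\sum_{\mathbf y}\sqrt{W_{\mathbf t}(\mathbf y)W_{\mathbf u}(\mathbf y)}\le\big(2e^{\lambda k-E}\big)^{m/2}.
\]
In the geometric mean of these bounds with weights $\frac m{m+2}$ and $\frac2{m+2}$, the parameter $k$ cancels. Thus $P\le2e^{-Em/(m+2)}$.

A union bound over at most $w^{2m}$ pairs of paths completes the proof.
\end{proof}

For an ordered alphabet $\Gamma$, let $E(\Gamma)$ be the smallest separation in $A_\Gamma$. By periodicity it is attained by two cycles at distance at most $q=|\Gamma|$, and $E(\Gamma)\le\lambda q$.

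\begin{theorem}\label{th:fixed}
Let $E=E(\Gamma)$, let $m\ge1$, and let $\varepsilon$ be as in (\ref{eq:eps}). For all $K\ge1$ and $0<\rho<1$,
\[
\frac{\rho e^{-E}}{10q}\le H(\rho)-\capa_K(\Gamma,\rho)\le H\big(\min\{\varepsilon,\tfrac12\}\big).
\]
\end{theorem}
\begin{proof}
The first inequality follows from Lemma~\ref{lem:conv}, applied to the translates of a closest pair by multiples of $2q$.

For the second we may assume $\varepsilon<\frac12$. Let $n$ be a multiple of $q$, let $X\in\{0,1\}^n$ be i.i.d.\ Bernoulli$(\rho)$, and let $Y$ be its output under $A_\Gamma[n]$. The bits $X_1,\dots,X_{t-1}$ determine which columns were produced from cycle $t$ on. For $t\le n-w$, Lemma~\ref{lem:dec} for the shifted supersequence and Fano's inequality therefore give $\Ent(X_t|X_1,\dots,X_{t-1},Y)\le H(\varepsilon)$. Let $|X|$ be the weight of $X$. By the chain rule,
\begin{equation}\label{eq:block}
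I\big(X;Y\,\big|\,|X|\big)\ge n\big(H(\rho)-H(\varepsilon)\big)-w-\log_2(n+1).
\end{equation}

Given $C$, for every $\ell$ we use $\lfloor\frac Cn\Pr(|X|=\ell)\rfloor$ blocks of $n$ cycles, with independent inputs distributed as $X$ conditioned on $|X|=\ell$. Together the blocks contain at most $\rho C$ exposed cycles and at most $(1-\rho)C$ unexposed cycles. A fixed pattern on the remaining cycles thus brings the weight to $\lfloor\rho C\rfloor$. The weight of each block is known, so the reader can split the columns into blocks, and the mutual informations add up. Hence $\capa_K(\Gamma,\rho)$ is at least $\frac1n$ times the right side of (\ref{eq:block}). Finally, let $n\to\infty$.
\end{proof}

\subsection{An Efficient Encoder for $\rho=\frac12$}
A wrong decision about one cycle misaligns the columns that follow it. We avoid this by making every \emph{mask} a codeword, up to a known dither, so that the decisions about a cycle are corrected across the oligos before the next cycle is decoded. This is an instance of multistage decoding \cite{IH}. We use the fact that polar codes of length $M=2^k$ achieve the capacity of a binary symmetric channel with $O(M\log M)$ operations \cite{Arikan}.

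\begin{theorem}\label{th:enc}
Let $\rho=\frac12$, let $\Gamma,m,w,\varepsilon$ be as in Theorem~\ref{th:fixed} and (\ref{eq:eps}), and assume $\varepsilon<\frac12$. For every $R<1-H(\varepsilon)$ there are an even $C$ and a scheme with a public random dither that stores $RCM$ bits in $M$ oligos of length $C/2$ under $A_\Gamma[C]$, with error probability tending to $0$ as $M=2^k\to\infty$. Encoding and decoding take $O(\log M+mw)$ operations and likelihood evaluations per oligo and cycle.
\end{theorem}
\begin{proof}
Let $n$ be large and even, $g=\lceil n^{2/3}\rceil$ and $C=n+2g$. The data is encoded into polar codewords $U_1,\dots,U_{n-w}\in\{0,1\}^M$, and $U_t=0$ for $n-w<t\le n$. The mask of cycle $t\le n$ is $U_t\oplus Z_t$, where the dithers $Z_t$ are independent and uniform. The last $2g$ cycles complete every oligo to length $C/2$. If this is impossible for some oligo, a fixed oligo is synthesized in its place. By Chebyshev's inequality, each oligo is replaced with probability at most $n/(4g^2)$.

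The decoder recovers the masks in order. For cycle $t$ it applies Lemma~\ref{lem:dec} to every oligo, finding the best path by dynamic programming in $O(mw)$ steps, and subtracts $Z_t$. Consider the errors made in this step when the true earlier masks are supplied. The array of masks is uniform and independent of the data. Hence these errors are i.i.d.\ across the oligos, are independent of the data, and have probability at most $\varepsilon'=\varepsilon+n/(4g^2)$. So $U_t$ is seen through a binary symmetric channel, and we take its code to be a polar code for that channel, of any rate below $1-H(\varepsilon')$. A union bound over the first incorrectly decoded mask shows that the error probability vanishes. The rate can be made arbitrarily close to $\frac{n-w}{n+2g}(1-H(\varepsilon'))$, which exceeds $R$ for large $n$.
\end{proof}

\section{Optimizing the Supersequence}\label{sec:opt}
We now address Problem 1. By Lemma~\ref{lem:D}, the separation is linear in time and approximately quadratic in $\sqrt p$. This leads to the following packing problem.

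\subsection{A Packing Problem}
We call a subset of $\R^d\times\R$ \emph{admissible} if any two distinct points $(x,\tau)$ and $(x',\tau')$ in it satisfy
\[
\|x-x'\|^2+|\tau-\tau'|\ge1.
\]
Equivalently, the translates of $\frac12\{(x,\tau):\|x\|^2+|\tau|\le1\}$ by its points form a packing. Let $\nu(a)$ be the largest size of an admissible subset of $[0,a)^{d+1}$, and let
\[
\Delta_d\triangleq\lim_{a\to\infty}\nu(a)/a^{d+1}.
\]
Repeating such a subset with period $a+1$ gives an admissible set. Hence the limit exists, and it is the supremum of the densities of periodic admissible sets. Here density means the number of points per unit volume. Define
\begin{equation}\label{eq:Estar}
E^*\triangleq(\lambda\Delta_dV)^{\frac2{d+2}}\,(K/2)^{\frac d{d+2}}.
\end{equation}

In the rest of this section $\cP$ and $\xi>0$ are fixed, $K\to\infty$, and all estimates are uniform in the range
\begin{equation}\label{eq:range}
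K^{-d/2+\xi}\le\rho\le1-\xi.
\end{equation}
In this range $E^*\ge K^{\Omega(1)}$, $E^*=o(K)$ and $E^*/\lambda=O(K^{d/2})$. For a constant $\kappa>0$ we set $E=\kappa E^*$ and $r=\sqrt{2E/K}$. Then $r\to0$, and (\ref{eq:Estar}) is equivalent to
\begin{equation}\label{eq:balance}
Er^d/\lambda=\kappa^{1+d/2}\Delta_dV.
\end{equation}

To pass between $S$ and $\R^d$, fix a small $\epsilon>0$. A \emph{patch} is the image of a closed cube $U\subset\R^d$ under a map $\phi$ into the unit sphere that changes distances by a factor between $(1+\epsilon)^{-1}$ and $1+\epsilon$. Its \emph{size} is the volume of $U$.

\begin{observation}\label{obs:patch}
(i) The set $S$ contains finitely many disjoint patches of total size at least $V-\epsilon$.
(ii) The set $S$ is covered by finitely many \emph{inner} patches of total size at most $V+\epsilon$, together with finitely many \emph{border} patches of total size at most $\epsilon$. The points of each inner patch lie in $S$ and have the same support.
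\end{observation}
Indeed, $S$ lies in finitely many $d$-dimensional spheres, which meet in sets of volume zero, and its boundary in each sphere has volume zero. The patches are obtained by cutting $S$ into small pieces, projecting each piece on a tangent space, and taking a fine grid there.

\subsection{From Packings to Alphabets}
A packing may have many points with the same time coordinate, while the machine supplies exactly one letter per cycle. We therefore use many copies of a finite packing, staggered in time.

\begin{lemma}\label{lem:build}
Let $0<\kappa<1$. For all large $K$ there is an ordered alphabet $\Gamma$ of $\Theta(E^*/\lambda)$ letters from $\cP$ with $E(\Gamma)\ge\kappa E^*$.
\end{lemma}
\begin{proof}
Choose $\epsilon$ small in terms of $\kappa$, and $a$ such that $\nu(a)\ge(\Delta_d-\epsilon)(a+1)^{d+1}$. Let $F\subset[0,a)^{d+1}$ be admissible with $|F|=\nu(a)$. After a slight dilation and perturbation, we may assume that the points of $F$ have distinct $x$-coordinates.

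Let $h=(1+\epsilon)^2r$. For every patch of Observation~\ref{obs:patch}(i), fill the dilated cube $U/h$ with \emph{cells} $c+[0,a)^d$, arranged on a grid of spacing $a+1$. Let $c_0,\dots,c_{G-1}$ be the corners of the cells of all the patches. Then $G=\Theta(r^{-d})$ and
\[
G\ge(1-o(1))\frac{V-\epsilon}{h^d(a+1)^d}.
\]
Let $\zeta=(a+1)/G$, which tends to $0$. For every cell $j$ and every $(x,\tau)\in F$, we take the letter $p$ with $\sqrt p=\phi(h(c_j+x))$, and give it the time stamps $\tau+j\zeta+(a+1)\Z$. The alphabet $\Gamma$ consists of these $G\nu(a)$ letters, ordered by their stamps in $[0,a+1)$, with ties broken arbitrarily. By (\ref{eq:balance}) it has the stated size.

Cycle $t$ of $A_\Gamma$ corresponds to the $t$-th smallest nonnegative stamp $\tau_t$. The multiset of all stamps is the union of the $\nu(a)$ progressions $\tau+\zeta\Z$. Hence $\tau_{t+\nu(a)}=\tau_t+\zeta$, and for $t<u$,
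\[
\tau_u-\tau_t\le\frac{\zeta(u-t)}{\nu(a)}+\zeta.
\]
By (\ref{eq:balance}), for small $\epsilon$ and large $K$,
\[
\frac{\lambda\nu(a)}{E\zeta}\ge(1-o(1))\frac{(\Delta_d-\epsilon)(V-\epsilon)}{\kappa^{1+d/2}\Delta_dV(1+\epsilon)^{2d}}\ge1+\epsilon.
\]
Therefore
\begin{equation}\label{eq:time}
\lambda(u-t)\ge(1+\epsilon)E(\tau_u-\tau_t-\zeta).
\end{equation}

Consider two cycles $t<u$. If their letters come from different patches, then $\delta$ is bounded away from $0$, and (\ref{eq:Dlow}) gives $D(s_t,s_u)=\Omega(K)\ge E$. Otherwise the letters come from points $c_j+x$ and $c_{j'}+x'$ of one dilated cube, and (\ref{eq:Dlow}) gives
\begin{equation}\label{eq:space}
D(s_t,s_u)\ge(1+\epsilon)E\,\|c_j+x-c_{j'}-x'\|^2.
\end{equation}
For $j\ne j'$ the norm is at least $1$. For $j=j'$ we have $\|x-x'\|^2+\tau_u-\tau_t\ge1$, because $F$ remains admissible when it is repeated in time with period $a+1$. Adding (\ref{eq:time}) and (\ref{eq:space}) then gives $\sep(t,u)\ge(1+\epsilon)(1-\zeta)E\ge E$.
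\end{proof}

\subsection{From Supersequences to Packings}
\begin{lemma}\label{lem:close}
Let $\kappa>1$. For all large $K$ there is $n=O(E^*/\lambda)$ such that every $s\in\cP^n$ has two cycles with separation less than $\kappa E^*$.
\end{lemma}
\begin{proof}
Choose $\epsilon$ small in terms of $\kappa$, and $a$ such that $\nu(a)\le(\Delta_d+\epsilon)a^{d+1}$. Let $\theta=(1+\epsilon)^2$ and $n=\lceil aE/(\theta\lambda)\rceil$. Suppose that all separations in $s\in\cP^n$ are at least $E$.

Assign each cycle $t$ to a patch of Observation~\ref{obs:patch}(ii) that contains $\sqrt{s_t}$, say $\sqrt{s_t}=\phi(z_t)$. Define
\[
\tau_t=\frac{\theta\lambda(t-1)}E\in[0,a),\qquad
x_t=\begin{cases}\theta z_t/r&\text{(inner patch)},\\2\theta z_t/r&\text{(border patch)}.\end{cases}
\]
We claim that the points $(x_t,\tau_t)$ of any one patch form an admissible set. Assume that $\|x_t-x_u\|^2+|\tau_t-\tau_u|<1$ for two of them. Then $\delta\le r$, so $K\delta^3+\sqrt K\delta=o(E)$. By (\ref{eq:Dfine}) for an inner patch, and by (\ref{eq:Dcrude}) for a border patch,
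\[
D(s_t,s_u)\le E\|x_t-x_u\|^2/\theta+o(E).
\]
Hence $\sep(t,u)\le E/\theta+o(E)<E$, a contradiction.

For each patch, cover the cube that contains the points $x_t$ by cubes of side $a$. Each of these small cubes accounts for at most $\nu(a)$ cycles. Therefore
\[
n\le(1+o(1))\,\nu(a)\Big(\frac\theta{ar}\Big)^d(V+\epsilon+2^d\epsilon).
\]
By the choice of $n$ and $a$ this gives
\[
Er^d/\lambda\le(1+o(1))\,\theta^{d+1}(\Delta_d+\epsilon)(V+\epsilon+2^d\epsilon),
\]
which contradicts (\ref{eq:balance}) for small $\epsilon$.
\end{proof}

We are now ready to prove the main result.

\begin{theorem}\label{th:main}
Fix a palette of dimension $d$ and volume $V$. As $K\to\infty$, uniformly in the range (\ref{eq:range}),
\[
H(\rho)-\capa_K(\rho)=e^{-(1+o(1))E^*},
\]
where $E^*$ is given by (\ref{eq:Estar}). This exponent is attained by alternating sequences over suitably ordered alphabets.
\end{theorem}
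\begin{proof}
Let $\kappa>1$. By Lemma~\ref{lem:close}, every supersequence of length $C$ has $\lfloor C/n\rfloor$ pairs of separation below $\kappa E^*$ with disjoint intervals. Lemma~\ref{lem:conv} gives
\[
H(\rho)-\capa_K(\rho)\ge\frac\rho{5n}e^{-\kappa E^*},
\]
and $\ln(5n/\rho)=O(\ln K)=o(E^*)$.

Next let $\kappa<1$, and take $\Gamma$ from Lemma~\ref{lem:build}. Apply Theorem~\ref{th:fixed} with $E=E(\Gamma)\ge\kappa E^*$ and $m=\lceil\sqrt E\rceil$. Since $E\le\lambda|\Gamma|$, we have $\ln w=O(\ln K)$. Thus
\[
\ln\varepsilon=-E+O(\sqrt E\ln K)=-(1-o(1))E,
\]
and the loss is at most $H(\varepsilon)\le e^{-(\kappa-o(1))E^*}$. Letting $\kappa\to1$ from both sides completes the proof.
\end{proof}

\begin{remark}
For $\rho=\frac12$, the encoder of Theorem~\ref{th:enc} attains the same exponent with these alphabets. Also, for $\rho=\frac12$ the proof of Lemma~\ref{lem:conv} does not use the weight of $X$. Allowing oligos of flexible length therefore does not improve the exponent of the loss from one bit per cycle.
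\end{remark}

\subsection{The Packing Constants}
Let $\Delta_d^\circ$ be the largest density of a subset of $\R^d$ with minimum distance $1$. It is known that $\Delta_1^\circ=1$, that $\Delta_3^\circ=\sqrt2$ \cite{Hales}, and that $\Delta_4^\circ\le2^4\cdot0.1313$, where $0.1313$ bounds the center density of sphere packings in $\R^4$ \cite{CE}.

We also use two classical facts about a planar convex body that is symmetric about the origin. Among the sets whose nonzero differences avoid its interior, the largest density is attained by a lattice \cite{Rogers}. Such an optimal lattice has a basis $u,v$ for which $u$, $v$ and $u+v$ lie on the boundary of the body (Minkowski, see \cite[Ch.~V]{Cassels}).

\begin{theorem}\label{th:const}
It holds that
\[
\Delta_1=\sqrt2,\qquad2\le\Delta_2<2.18,\qquad\frac{16}{3\sqrt3}\le\Delta_3<3.67.
\]
\end{theorem}
\begin{proof}
We start with the lower bounds. Consider the lattice of points $(v/\sqrt2,k/2)$, where $v\in\Z^d$ and $k\equiv\sum_iv_i\pmod2$. Its density is $2^{d/2}$. It is admissible, since $(\|v\|^2+|k|)/2$ is a positive integer at every nonzero point. This gives the lower bounds for $d=1,2$.

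For $d=3$, consider the lattice of points
\[
x=\frac{\sqrt3}2\Big(v-\frac{2k}3(1,1,1)\Big),\qquad\tau=\frac\sigma4,
\]
where $v\in\Z^3$, $k\in\Z$ and $\sigma=v_1+v_2+v_3$. Its determinant is $(\sqrt3/2)^3/2=3\sqrt3/16$. At a nonzero point we have
\[
f\triangleq\|x\|^2+|\tau|=\tfrac34\|v\|^2+\tfrac14|\sigma|+k^2-k\sigma,
\]
and by symmetry we may assume $\sigma\ge0$. If $\sigma\ge4$, then $f\ge\tau\ge1$. If $\sigma=0$, then $k\ne0$ or $\|v\|^2\ge2$, so again $f\ge1$. If $\sigma\in\{1,2,3\}$, then $\|v\|^2\ge\sigma$ gives $f\ge1+(k-1)(k+1-\sigma)$. The two factors are integers that differ by at most $1$, so $f\ge1$. The lattice is therefore admissible.

For the upper bounds when $d=2,3$, let $c=1/(d+2)$. Since $|\tau|\le c+\tau^2/(4c)$, the map $(x,\tau)\mapsto(x,\tau/(2\sqrt c))/\sqrt{1-c}$ takes an admissible set to a set with minimum distance at least $1$. Hence
\[
\Delta_d\le\frac{(d+2)^{(d+2)/2}}{2(d+1)^{(d+1)/2}}\,\Delta_{d+1}^\circ,
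\]
and the stated values follow.

For $d=1$, take an optimal lattice with the six points $\pm u,\pm v,\pm(u+v)$ on the curve $x^2+|\tau|=1$. Three consecutive ones lie on the arc $\tau=1-x^2$. The outer two, say $(y,1-y^2)$ and $(-z,1-z^2)$, form a basis, and the middle one is their sum. Thus $2-y^2-z^2=1-(y-z)^2$, that is, $yz=\frac12$. The determinant is $|y+z|(1-yz)=|y+z|/2\ge1/\sqrt2$, so $\Delta_1\le\sqrt2$.
\end{proof}

Substituting into Theorem~\ref{th:main} gives the results for DNA.

\begin{corollary}\label{cor:dna}
Fix $0<\rho<1$. If all mixtures of the four bases are available, then
\[
H(\rho)-\capa_K(\rho)=\exp\big(-(\gamma+o(1))K^{3/5}\big),
\]
where $\gamma=2^{-3/5}(\pi^2\lambda\Delta_3/8)^{2/5}$. For $\rho=\frac12$ we have $0.97<\gamma<1.05$. If each letter mixes at most two of the four bases, then
\[
H(\rho)-\capa_K(\rho)=\exp\big(-(1+o(1))(9\pi^2\lambda^2K)^{1/3}\big).
\]
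\end{corollary}

For example, consider only two bases, so that $V=\pi/2$ and $E^*=(\pi^2\lambda^2K/4)^{1/3}$. Let $q\sim E^*/\lambda$ be even, and let $p_j=(\cos^2\frac{j\pi}{2q},\sin^2\frac{j\pi}{2q})$. The exponent $E^*$ is attained by the order
\[
p_1,p_3,\dots,p_{q-1},\ p_2,p_4,\dots,p_q.
\]
Indeed, equal letters are at least $q$ cycles apart. Neighbors $p_j,p_{j+1}$ are at least $q/2-1$ cycles apart, and by (\ref{eq:Dlow}) they have $D\ge(\frac12-o(1))E^*$. All other pairs have $D\ge(2-o(1))E^*$.

\subsection{Comparison with Alphabets Used in an Arbitrary Order}
When symbols are read without error, the order of the alphabet has no effect on the capacity. For composite letters it affects the exponent. Let $E^\circ$ be given by (\ref{eq:Estar}) with $\Delta_d^\circ$ in place of $\Delta_d$.

\begin{claim}\label{cl:order}
In the range (\ref{eq:range}), every finite nonempty subset of $\cP$ has an order $\Gamma$ for which $H(\rho)-\capa_K(\Gamma,\rho)\ge e^{-(1+o(1))E^\circ}$, uniformly over the subsets.
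\end{claim}
\begin{proof}
Let $\kappa>1$, $E=\kappa E^\circ$, $r=\sqrt{2E/K}$ and $n=\lfloor E/\lambda\rfloor$. Repeat the count in Lemma~\ref{lem:close} without the time coordinate. It shows that a set of letters with pairwise $D\ge E$ has size at most
\[
(\Delta_d^\circ V+o(1))r^{-d}=(\kappa^{-1-d/2}+o(1))E/\lambda<n.
\]
If the alphabet has fewer than $n$ letters, then consecutive occurrences of a letter have separation at most $E$. Otherwise, split it into groups of between $n$ and $2n$ letters. Each group contains two letters with $D<E$. List the alphabet group by group, with these two letters adjacent. In both cases Lemma~\ref{lem:conv} applies with $E+\lambda$ and $J\ge C/(2n)-1$. The claim follows by letting $\kappa\to1$.
\end{proof}

The ratio $E^*/E^\circ=(\Delta_d/\Delta_d^\circ)^{2/(d+2)}$ thus measures the gain from choosing the order. It equals $2^{1/3}$ for $d=1$, and it is at least $1.36$ for $d=3$.

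\section{Optimizing the Synthesis Cost}\label{sec:cost}
We turn to Problem 2. Let $\chi_K$ be the capacity of a single position, that is, the supremum of the mutual information between a letter and its column over finitely supported distributions on $\cP$. For the full simplex this is the quantity studied in \cite{KYW}.

\begin{claim}\label{cl:cost}
For every palette of dimension $d$,
\[
\inf_{0<\rho<1}\cost_K^*(N,C,\rho)=\alpha C+\frac{\beta N}{\chi_K},
\]
and $\chi_K=(\frac d2+o(1))\log_2K$ as $K\to\infty$.
\end{claim}
\begin{proof}
The columns are independent given the letters, so $I_K(s,L)\le L\chi_K$ and $\capa_K(\rho)\le\rho\chi_K$. Conversely, take a distribution on $q\ge2$ letters with mutual information $I$. Exposing one cycle in each period of the alternating sequence, according to this distribution, gives $\capa_K(1/q)\ge I/q$. Hence $\sup_\rho\capa_K(\rho)/\rho=\chi_K$.

The growth of $\chi_K$ is classical, and it can also be recovered as follows. By \cite{KT}, for any $d+1$ bases there is a distribution $Q$ with $\KL(W_p\|Q)\le\frac d2\log_2K+O(1)$ for all their mixtures $p$. Averaging over the finitely many choices of bases gives $\chi_K\le\frac d2\log_2K+O(1)$. Theorem~\ref{th:main} at $\rho=K^{-d/2+\xi}$ gives $\chi_K\ge\capa_K(\rho)/\rho\ge(\frac d2-\xi)\log_2K-o(1)$ for every small $\xi>0$.
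\end{proof}

The limiting cost $\alpha C$ of \cite{ZYY} is therefore approached only at rate $1/\log K$. The proof also explains the lower end of the range (\ref{eq:range}). At $\rho=K^{-d/2-\xi}$ it gives $\capa_K(\rho)\le(\frac d{d+2\xi}+o(1))H(\rho)$, so a constant fraction of $H(\rho)$ is lost.

\section{Discussion}\label{sec:disc}
We have determined the exponent with which composite letters approach the large-alphabet limit of photolithographic synthesis. For four bases and fixed $\rho$, a loss of at most $\eta$ bits per cycle requires, and is achieved by, a depth of $(1+o(1))(\gamma^{-1}\ln\frac1\eta)^{5/3}$ as $\eta\to0$.

The constant is explicit for $d=1$. For $d\ge2$ it is identified with a packing density whose exact value we have not found. For four bases, the bounds of Theorem~\ref{th:const} determine $\gamma$ up to a factor smaller than $1.08$. We do not know whether $\Delta_2=2$ or whether $\Delta_3=16/(3\sqrt3)$.

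Two limitations should be noted. First, Theorem~\ref{th:main} is asymptotic, with $C\to\infty$ taken before $K\to\infty$, and we have not quantified its $o(1)$ term. Theorem~\ref{th:fixed} holds at every depth, but its upper bound is useful only when $E(\Gamma)$ is large. Second, we assume that the reads of an oligo are aligned with each other. Insertions and deletions destroy this alignment, and their effect on the exponent is left for future work.

\end{document}
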